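# The Exact Limits of Kernel Selection in the Polynomial Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Lu computed the test error of kernel ridge regression (KRR) for a fixed inner-product kernel, a single-index teacher and $n\asymp d^K$ samples. We determine how far this error can be lowered by choosing the kernel after seeing the labels. For every $K\ge2$, we find the exact limit of the smallest error attainable by selecting among $e^{cd}$ kernels, or among $e^{cd}$ arbitrary linear smoothers. Libraries of size $e^{o(d)}$ do not improve on the optimally tuned Hu–Lu curve. For $d^{K-1}\ll n\ll d^K$, the optimal error is $\sum_k\alpha_k^2\,\mathbb P\{\mathrm{Bin}(k,e^{-2c})\ge K\}$, where $\alpha_k$ are the Hermite coefficients of the teacher. For $n\asymp d^K$, it is given by a variational formula. The lower bound holds even when an oracle makes the selection, and a library of KRR estimators attains it. The main tool is a large-deviation theorem that extends the mean-field approximation to Gaussian laws with arbitrary covariance.

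## 1 Introduction

Given samples $(x_i,y_i)_{i\le n}$, a positive semidefinite kernel $\mathcal K$ and a ridge $\lambda>0$, kernel ridge regression returns
$$\hat h(x)=\mathcal K(x,X)\big(\lambda\,\mathrm{Id}+\mathcal K(X,X)\big)^{-1}y .$$
Its *test error* is the squared $L^2$ distance $\|f-\hat h\|^2$ to the regression function $f$.

For inner-product kernels on a sphere in $\mathbb R^d$, this error falls in steps. It is flat for $d^{K-1}\ll n\ll d^K$, where KRR recovers the part of $f$ of degree below $K$ (Ghorbani et al., 2021). Hu and Lu (2022) computed its limit across each transition $n\asymp d^K$ for the single-index teacher $f(x)=g(x^\top\xi/\sqrt d)$. Related formulas are due to Misiakiewicz (2022), Xiao et al. (2022), and Misiakiewicz and Saeed (2024).

In these results the kernel is fixed in advance. The teacher of Hu and Lu invites tuning, because its roughly $d^K/K!$ coefficients of degree $K$ are all determined by one vector $\xi\in\mathbb R^d$. A kernel adapted to $\xi$ would make the problem one-dimensional.

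How many kernels must be tried to get below the Hu–Lu curve, and how far below can a given number go? We answer both questions for all $K\ge2$, on the plateaus and across the transitions. For example, let $g$ be the normalized Hermite polynomial of degree $K$, and let $d^{K-1}\ll n\ll d^K$. A single kernel has error at least $1-o(1)$, while the best library of $M$ kernels has error $M^{-2K/d}+o(1)$. Each halving of the error costs $d/(2K)$ bits of selection.

The closest earlier lower bounds count dimensions (Barron, 1993; Kamath et al., 2020; Abbe et al., 2022; Hsu, 2025). The recent preprint arXiv:2612.25634 allows label-based selection among several feature spans, provided their total dimension is at most a constant multiple of $d^K$. Such bounds say nothing about superpolynomial libraries. Concentration on the sphere and a union bound reach subexponential libraries, but do not give the exact dependence on $\frac1d\log M$. Approximation by libraries of subspaces goes back to Temlyakov (1998).

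Our upper bound uses random covering, as in rate–distortion theory. Some of our kernels resemble the spiked kernels produced by one large gradient step (Ba et al., 2022; Cui et al., 2024), and the idea of conditioning on the spike direction comes from that literature.

## 2 Main Results

### 2.1 Model

Let $x_1,\dots,x_n,\xi$ be independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let $X$ have rows $x_i^\top$. The labels are
$$y_i=f_\xi(x_i)+z_i,\qquad f_\xi(x)=g(x^\top\xi/\sqrt d),$$
with independent noise $z_i\sim\mathcal N(0,\sigma^2)$.

A *library* is a list of $M$ pairs $(L_j,V_j)$. Here $L_j$ is a linear map from $\mathbb R^n$ to $L^2$ of the sphere, and $V_j$ is a subspace of that space. The pairs may depend on $g$, on $\sigma$ and measurably on $X$, but not on $\xi$ or $z$. The error of the library is
$$\mathcal E_{\rm lib}=\min_{j\le M}\ \min_{v\in V_j}\ \|f_\xi-L_jy-v\|^2 .$$
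The minima are taken with full knowledge of the teacher and the data. A lower bound on $\mathcal E_{\rm lib}$ therefore applies to every selection rule.

### 2.2 Technical Assumptions

All limits are taken as $d\to\infty$. Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $H_k$ be the orthonormal Hermite polynomials.

- **(A.1)** $K\ge2$ is fixed. With $N=d^K/K!$, we have $n/d^{K-1}\to\infty$ and $n/N\to\delta\in[0,\infty)$.
- **(A.2)** The link $g=\sum_k\alpha_kH_k\in L^2(\gamma_1)$ and the noise level $\sigma>0$ are fixed.
- **(A.3)** $\frac1d\log M\to c\in[0,\infty)$, and $\dim V_j=o(d^K)$ uniformly in $j$ and $X$.

**Remark 1.** The case $\delta>0$ is the transition studied by Hu and Lu. The case $\delta=0$ is the plateau before it.

**Remark 2.** The maps $L_j$ cover KRR, kernel gradient descent and random feature regression. The kernels need not be smooth or rotation invariant, and the ridge may be zero or negative. On a plateau, $V_j$ may be the span of the $n$ sections $\mathcal K_j(\cdot,x_i)$, so kernel methods with any loss are covered there.

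### 2.3 Main Results and Insights

Let $\tau,u$ be independent standard Gaussians. For $s\in(0,1]$, expand
$$g(\sqrt{1-s}\,\tau+\sqrt s\,u)=\sum_{j\ge0}g_j(\tau)H_j(u),\qquad a=g_K(\tau)^2,\qquad b=\sum_{j>K}g_j(\tau)^2 .$$
Let $T$ be a positive random variable with mean one, and let $\Pi$ be a product of $K$ independent copies of $T$. By Lemma 5 in Appendix A, the system
$$q=\mathbb E\,\frac{\Pi}{1+\kappa\Pi},\qquad \kappa=\delta\,\mathbb E\,\frac{a}{\sigma^2+b+aq}\tag{1}$$
has a unique solution with $q\in[0,1]$. Define
$$D(s,T)=\mathbb Eb+q\,\mathbb Ea,\qquad \rho(s,T)=-\tfrac12\mathbb E\log(sT),$$
$$\mathcal E_\star(c)=\inf\{D(s,T):\rho(s,T)\le c\}.$$

**Theorem 1.** *Assume (A.1)–(A.3).*

1. **Lower bound.** *For every library and every $r<\mathcal E_\star(c)$, we have $\mathbb P\{\mathcal E_{\rm lib}\le r\}\to0$.*
2. **Upper bound.** *There are $M$ deterministic positive semidefinite kernels whose KRR estimators, with $\lambda=\sigma^2$ and $V_j=\{0\}$, satisfy $\mathbb E|\mathcal E_{\rm lib}-\mathcal E_\star(c)|\to0$.*

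The parameters describe what the selected index reveals about $\xi$. A fraction $1-s$ of the energy of $\xi$ lies along a known direction, and the remainder has a covariance with eigenvalue distribution $sT$. Conveying this knowledge costs $\rho(s,T)\,d$ nats.

**Subexponential libraries.** If $c=0$, Jensen's inequality forces $s=T=1$. Writing $\alpha_{>K}^2=\sum_{k>K}\alpha_k^2$, we obtain
$$\mathcal E_\star(0)=\alpha_{>K}^2+\alpha_K^2q,\qquad \frac1q=1+\frac{\delta\alpha_K^2}{\sigma^2+\alpha_{>K}^2+\alpha_K^2q}.$$
For $\delta\alpha_K\neq0$, this is the test error in Theorem 1 of Hu and Lu at $\tilde\lambda/\mu_K=(\sigma^2+\alpha_{>K}^2)/\alpha_K^2$, with $q=(1+\delta\mu_KR_\star)^{-1}$ in their notation. Thus no choice among $e^{o(d)}$ linear smoothers improves on their optimally tuned curve.

**Between the transitions.** If $\delta=0$, then $q=1$, and the optimum is at $T=1$, $s=e^{-2c}$. The addition formula for Hermite polynomials gives $\mathbb Eg_j^2=\sum_k\alpha_k^2\binom kjs^j(1-s)^{k-j}$. Hence
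$$\mathcal E_\star(c)=\sum_{k\ge K}\alpha_k^2\;\mathbb P\{\mathrm{Bin}(k,e^{-2c})\ge K\}.\tag{2}$$
Selection thins each degree $k$ binomially, and whatever falls below degree $K$ is learned.

**Directions and subspaces.** On a plateau, the best use of the index is to name a direction correlated with $\xi$. Within a transition, it can be strictly better to name a subspace of dimension proportional to $d$ and let the samples locate $\xi$ within it. Appendix A proves the following statement with a two-valued $T$.

**Proposition 1.** *If $g=H_K$, $\delta>0$ and $c>0$, then $\mathcal E_\star(c)<\inf\{D(s,1):\rho(s,1)\le c\}$.*

**A sharp small-ball inequality.** Let $g=H_K$ and fix $\epsilon\in(0,1)$. Every deterministic subspace $V$ of dimension $o(d^K)$ satisfies
$$\mathbb P\{\operatorname{dist}(f_\xi,V)\le\epsilon^K\}\le\epsilon^{\,d-o(d)} .$$
Otherwise, for some $c<\log(1/\epsilon)$, a library of $\lceil e^{cd}\rceil$ random rotations of $V$ would contradict (2). The spans of kernel sections from the upper bound show that the exponent is sharp. For bounds of this kind on tensor products of independent vectors, see Anari et al. (2018) and Hu and Paouris (2024).

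### 2.4 A Gaussian Variational Principle

One member of a library needs to succeed on only an $e^{-cd}$ fraction of teachers. We must therefore control the large deviations, in $\xi$, of the risk of an arbitrary smoother.

Call a sequence $R=R_d:\mathbb R^d\to\mathbb R$ *nearly quadratic* if each $R_d$ has compactly supported Fourier transform, and there are $A\ge1$ and $\eta_d\to0$ such that, everywhere on $\mathbb R^d$,
$$|R|\le A,\qquad d\,\|\nabla^jR\|_F^2\le A\quad(j=1,2),\qquad d\,\|\nabla^jR\|_F^2\le\eta_dA^j\quad(j\ge3).$$
By the Leibniz rule, such sequences form an algebra.

**Theorem 2.** *If $R$ is nearly quadratic, then*
$$\log\int e^{dR}\,\mathrm d\gamma_d=\sup_{\nu=\mathcal N(m,C)}\Big\{d\int R\,\mathrm d\nu-\mathrm{KL}(\nu\|\gamma_d)\Big\}+o(d).$$

This is a second-order counterpart of the mean-field theorems of Chatterjee and Dembo (2016), Eldan (2018) and Austin (2019). In Gaussian space, those approximations only shift the mean, and Proposition 1 shows that shifts are insufficient here.

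We decompose the Gibbs measure by weak Gaussian observations, following Eldan (2020) and El Alaoui and Montanari (2022). The new step is a deconvolution argument showing that $\nabla R$ is nearly affine under a typical posterior.

### 2.5 Limitations of the Current Work

The proof uses $n\gg d$ and $\sigma>0$, so it leaves open the linear regime and noiseless transitions. The optimal library depends on $g$, and our upper bound selects from it using $\xi$. We make no claim about efficient selection. We also give no convergence rates, and we do not solve the variational problem in closed form when $c$ and $\delta$ are both positive.

## 3 Proof of Main Results

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The projections onto $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. Standard Gaussian concentration and covering estimates can be found in Vershynin (2018). All asymptotic statements also apply along subsequences.

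Generate the inputs as $x_i=\sqrt d\,G_i/|G_i|$, where $G_i$ are the rows of a standard Gaussian matrix $G$. We work in $L^2(\gamma_d)$, which contains $L^2$ of the sphere as the functions of $x/|x|$. For any $x,\xi\in\mathbb R^d$, put
$$f_\xi(x)=g(x^\top\xi/|x|),\qquad f^\circ_\xi(x)=g(x^\top\xi/\sqrt d).$$
For a function $F$, let $F(G)\in\mathbb R^n$ be its values at the $G_i$, and set
$$\ell(F)^2=\ell(F;L,V)^2=\|P_V^\perp(F-LF(G))\|^2+\sigma^2\|P_V^\perp L\|_F^2 .$$
This is the error of $(L,V)$ averaged over the noise.

Call $(L,V)$ *$(B,\varepsilon)$-admissible* if $\|L\|\le B/\sqrt n$ and $\dim V\le\varepsilon N$. For such pairs,
$$|\ell(F)-\ell(F')|\le\|F-F'\|+Bn^{-1/2}|F(G)-F'(G)|.\tag{3}$$
For a random function $F$ independent of $G$, let $\Psi_{B,\varepsilon}(F)$ be the infimum of $(\mathbb E_F\,\ell(F)^2)^{1/2}$ over admissible pairs. This is a function of $G$. By (3) and Minkowski's inequality, any coupling of $F$ and $F'$ gives
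$$\big(\mathbb E_G|\Psi_{B,\varepsilon}(F)-\Psi_{B,\varepsilon}(F')|^2\big)^{1/2}\le(1+B)\big(\mathbb E\|F-F'\|^2\big)^{1/2}.\tag{4}$$

For $|\xi|=\sqrt d$, the density of $x_1^\top\xi/\sqrt d$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$. It converges pointwise to the Gaussian density and is bounded by a constant multiple of it. So if $\tilde f_\xi$ is built from another link $\tilde g$, dominated convergence and the weak law of large numbers give
$$\|f_\xi-\tilde f_\xi\|\to\|g-\tilde g\|,\qquad n^{-1/2}|f_\xi(G)-\tilde f_\xi(G)|\xrightarrow{\mathbb P}\|g-\tilde g\|.\tag{5}$$

Finally, let $\mathcal G$ be the event that
$$\|G\|\le2\sqrt n,\qquad \max_i\big||G_i|/\sqrt d-1\big|\le d^{-2/5},\qquad \max_{i\ne l}|x_i^\top x_l|/d\le d^{-2/5}.$$
Its probability tends to one, and it implies $\|X\|\le3\sqrt n$ for large $d$. On $\mathcal G$, for Lipschitz $g$, (3) gives uniformly over admissible pairs
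$$|\ell(f_\xi)-\ell(f_{\xi'})|+|\ell(f^\circ_\xi)-\ell(f^\circ_{\xi'})|=O\Big(\frac{|\xi-\xi'|}{\sqrt d}\Big),\qquad|\ell(f_\xi)-\ell(f^\circ_\xi)|=o\Big(\frac{|\xi|}{\sqrt d}\Big).\tag{6}$$

### 3.2 Proof of the Lower Bound

#### 3.2.1 A Special Case

We begin with a single smoother and a Gaussian teacher vector.

**Proposition 2.** *Let $g$ be bounded and Lipschitz, and let $(s,T)$ be as in Section 2.3. Let $\xi\sim\mathcal N(m,C)$, where $|m|^2/d\to1-s$, $\|C\|\le\Lambda$, and the empirical spectral distribution of $C$ converges to the law of $sT$. Put $\Lambda'=2\Lambda/s$. Then for all fixed $B,\varepsilon$,*
$$\Psi_{B,\varepsilon}(f_\xi^\circ)^2\ge D(s,T)-\varepsilon\|g\|^2\Lambda'^K-o_{\mathbb P}(1).\tag{7}$$
*If $B\ge2+\sigma^{-1}\|g\|\sqrt{(\delta+1)\Lambda'^K}$, then also*
$$\Psi_{B,0}(f_\xi^\circ)^2\le D(s,T)+o_{\mathbb P}(1).\tag{8}$$

*Proof.* **Step 1: an orthogonal expansion.** Choose coordinates $x=(\tau,x^{(1)},\dots,x^{(d-1)})$ so that $m$ points along the first axis and the compression of $C$ to the other axes is diagonal, with entries $c_i$. The last $d-1$ coordinates of $\xi$ are then $\sqrt{c_i}\,\theta_i$, with $\theta$ standard Gaussian.

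Put $t_i=c_i/\sum_lc_l$. By interlacing, the empirical law of the numbers $d\,t_i$ converges to that of $T$, and $t_i\le\Lambda'/d$ for large $d$. The variable $v=\sum t_i\theta_i^2$ tends to $1$ in every $L^p$. Let $\omega_i=\theta_i\sqrt{t_i/v}$ and $u=\sum\omega_ix^{(i)}$. Then $u$ is standard Gaussian, independent of $(\tau,\theta)$, and
$$x^\top\xi/\sqrt d=\sqrt{1-s}\,\tau+\sqrt s\,u+o_{L^2}(1).$$

For $I\subset\{1,\dots,d-1\}$, let $x_I,\theta_I,\omega_I,t_I$ denote products over $I$. Set
$$\lambda_I=|I|!\,t_I,\qquad W_j=\sum_{|I|=j}\sqrt{\lambda_I}\,\theta_Ix_I .$$
Note that $\mathbb EW_j^2=\sum_{|I|=j}\lambda_I\le1$. Given $\theta$, the multilinear part of the Hermite expansion of $H_j(u)$ in $x$ is $v^{-j/2}W_j$. Its squared norm $j!\sum_{|I|=j}\omega_I^2$ lies between $1-\binom j2\sum\omega_i^4$ and $1$. Since $\sum\omega_i^4\to0$ in probability, for each fixed $j$ we get
$$\mathbb E(W_j-H_j(u))^2\to0,\qquad \sum_{|I|=j}\lambda_I\theta_I^2\to1\ \text{ in }L^1.\tag{9}$$
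Dominated convergence in $j$ now gives $\mathbb E\|f_\xi^\circ-F\|^2\to0$, where
$$F=\sum_I\theta_I\phi_I,\qquad\phi_I(x)=\sqrt{\lambda_I}\,g_{|I|}(\tau)\,x_I .$$
By (4), it suffices to treat $F$. The $\theta_I$ are orthonormal, so
$$\mathbb E_F\,\ell(F)^2=\sum_I\|P_V^\perp(\phi_I-L\phi_I(G))\|^2+\sigma^2\|P_V^\perp L\|_F^2 .\tag{10}$$

**Step 2: degrees above $K$.** For $|I|=j$ we have $\lambda_I\le\min\{(j\Lambda'/d)^j,\ j!/j^j\}$, the second bound by the arithmetic–geometric mean inequality. Use the first for $j\le d/(e\Lambda')$ and the second beyond. This gives $\max_{|I|>K}\|\phi_I\|^2=o(d^{-K})$.

The $\phi_I$ are orthogonal. Hence $\sum_{|I|>K}\|P_W\phi_I\|^2=o(1)$, uniformly over subspaces $W$ of dimension $O(d^K)$. Apply this to $V$ and to the range of $P_V^\perp L$, and put $\Gamma=\sum_{|I|>K}\phi_I(G)\phi_I(G)^\top$, so that $\mathbb E\operatorname{tr}\Gamma\le n\|g\|^2$. Expanding the squares and bounding the cross term by Cauchy–Schwarz, the terms with $|I|>K$ in (10) sum to
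$$\mathbb Eb+\operatorname{tr}(P_V^\perp L\Gamma L^*)+o_{\mathbb P}(1).$$

The off-diagonal entries of $\Gamma$ have second moment $\sum_{|I|>K}\|\phi_I\|^4=o(1/n)$. By (9), with $x$ in place of $\theta$, we also have $\mathbb E|\Gamma_{ii}-b(\tau_i)|\to0$. Thus $\Gamma-\operatorname{diag}(b(\tau_i))$ has nuclear norm $o_{\mathbb P}(n)$. Since $\|L\|^2\le B^2/n$, we may replace $\Gamma$ by $\operatorname{diag}(b(\tau_i))$.

**Step 3: degree $K$.** Index coordinates by the sets $|I|=K$. Let $U$ send the $I$th basis vector to $\phi_I$, and let $\Phi$ have columns $\phi_I(G)$. Put
$$\Sigma=\operatorname{diag}(\lambda_I),\qquad\Delta=\operatorname{diag}(\sigma^2+b(\tau_i)),$$
$$S=(\mathrm{Id}+\Phi^\top\Delta^{-1}\Phi)^{-1},\qquad L_K=US\Phi^\top\Delta^{-1}.$$
Completing the square gives, uniformly over admissible pairs,
$$\begin{aligned}\mathbb E_F\,\ell(F)^2={}&\mathbb Eb+\operatorname{tr}(P_V^\perp USU^*)+\|P_V^\perp(L-L_K)(\Phi\Phi^\top+\Delta)^{1/2}\|_F^2\\&+\sum_{|I|<K}\|P_V^\perp(\phi_I-L\phi_I(G))\|^2+o_{\mathbb P}(1).\end{aligned}\tag{11}$$
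We have $U^*U=(\mathbb Ea)\Sigma$ and $\|\Sigma\|\le\Lambda'^K/N$. The trace in (11) is therefore at least $\mathbb Ea\,(\operatorname{tr}\Sigma S-\varepsilon\Lambda'^K)$. Inequality (7) follows from the next lemma, proved in Appendix E.

**Lemma 1.** *$\operatorname{tr}\Sigma S\to q$ in probability.*

**Step 4: degrees below $K$.** For (8), take $V=\{0\}$. We need an admissible $L$ for which the Frobenius term and the sum in (11) both vanish.

Let $\mathcal U$ be the span of the $\phi_I$ with $|I|<K$. Its dimension $p$ is $O(d^{K-1})=o(n)$. Let $E:\mathcal U\to\mathbb R^n$ be evaluation at the inputs, let $\hat\Sigma=E^*E/n$, and let $P$ be the spectral projection of $\hat\Sigma$ on $[\frac12,2]$. Inverting $\hat\Sigma$ on the range of $P$, define
$$L_0=n^{-1}\hat\Sigma^{-1}PE^*,\qquad L=L_0+L_K(\mathrm{Id}-EL_0).$$
Here $EL_0$ is an orthogonal projection, $\|L_0\|\le\sqrt{2/n}$, and $\|L_K\|\le\|U\|/(2\sigma)$. So $\|L\|\le B/\sqrt n$ for large $d$.

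For $\phi\in\mathcal U$,
$$\phi-LE\phi=(\mathrm{Id}-L_KE)(\mathrm{Id}-P)\phi .$$
This has norm $O(\|(\hat\Sigma-\mathrm{Id})\phi\|)$, because $\max(1,\sqrt t)\le2|t-1|$ for $t\ge0$ outside $[\frac12,2]$. After normalization, the nonzero $\phi_I$ form an orthonormal basis of $\mathcal U$ with bounded fourth moments. Hence $\mathbb E\|(\hat\Sigma-\mathrm{Id})\phi_I\|^2=O(p/n)\|\phi_I\|^2$, and the sum in (11) tends to zero in probability.

Lastly, $L-L_K$ has rank at most $p$ and norm $O(n^{-1/2})$. Also $\mathbb E\|\Phi\Phi^\top+\Delta\|_F^2=O(n+n^2\operatorname{tr}\Sigma^2)=O(n)$. By Cauchy–Schwarz, the Frobenius term in (11) is $O_{\mathbb P}(\sqrt{p/n})$. ∎

#### 3.2.2 General Case

Three lemmas reduce an arbitrary library to Proposition 2. They are proved in Appendices B, C and D, respectively.

**Lemma 2.** *Let $R$ be nearly quadratic, and suppose that*
$$\gamma_d\big\{R\le r,\ \big||\xi|^2/d-1\big|\le d^{-1/4}\big\}\ge e^{-(c+o(1))d}.$$
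*For every $\Lambda>1$, there are laws $\nu=\mathcal N(m,C)$ with $0\prec C\preceq\Lambda\,\mathrm{Id}$ such that*
$$\frac{|m|^2+\operatorname{tr}C}d\to1,\qquad-\frac{\log\det C}{2d}\le c+\frac1{2\Lambda}+o(1),\qquad\int R\,\mathrm d\nu\le r+o(1).$$

**Lemma 3.** *Let $g$ be a real trigonometric polynomial, with arbitrary real frequencies. For any sequence of matrices $G\in\mathcal G$ and $(B,\varepsilon)$-admissible pairs, $\xi\mapsto\ell(f_\xi)^2$ is nearly quadratic.*

**Lemma 4.** *Let $g$ be bounded and Lipschitz, and fix $B,\varepsilon,\Lambda$. Write $\Psi(m,C)=\Psi_{B,\varepsilon}(f_\xi^\circ)$ for $\xi\sim\mathcal N(m,C)$. Then*
$$\sup_{|m|^2\le2d,\ 0\preceq C\preceq\Lambda\mathrm{Id}}|\Psi(m,C)-\mathbb E_G\Psi(m,C)|\xrightarrow{\mathbb P}0 .$$

The uniformity in Lemma 4 is needed because the law supplied by Lemma 2 depends on the inputs.

Suppose that $0\le r<r_1<\mathcal E_\star(c)$ and that $\mathbb P\{\mathcal E_{\rm lib}\le r\}\ge p_0>0$ along a subsequence. We choose constants in the following order. By right continuity of $\mathcal E_\star$ (Lemma 5), take $\Lambda>1$ and then $\varepsilon>0$ with
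$$r_1+2\varepsilon(\|g\|+1)^2(2\Lambda e^{2c+1})^K<\mathcal E_\star\big(c+\tfrac1{2\Lambda}\big).\tag{12}$$
Next take $B$ with $B^2\sigma^2\varepsilon>2(\delta+1)r$. Finally take a trigonometric polynomial $\tilde g$ so close to $g$ that
$$(1+B)\|g-\tilde g\|<\min\{1,\sqrt{r_1}-\sqrt r\}$$
and (12) remains true when $\mathcal E_\star$ is computed for $\tilde g$. This is possible by density and Lemma 5.

**Reduction to admissible pairs.** Let $k=\lceil\varepsilon N\rceil$. Suppose $P_{V_j}^\perp L_j$ has at least $k$ singular values above $B/\sqrt n$. Project the residual on the top $k$ left singular vectors. This bounds the error of member $j$ below by $(B^2/n)|w-z'|^2$, where $z'\sim\mathcal N(0,\sigma^2\mathrm{Id}_k)$ is independent of $w$.

A centered ball has the largest Gaussian measure among its translates. So $|w-z'|^2\ge\sigma^2k/2$, except with probability at most $e^{-k/16}$. Since $\log M=o(k)$, with probability tending to one all such members have error above $r$. We discard them.

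For each remaining $j$, add to $V_j$ the left singular vectors of $P_{V_j}^\perp L_j$ with singular values above $B/\sqrt n$. Then replace $L_j$ by $P_{V_j}^\perp L_j$. The error does not increase, and the new pair is $(B,2\varepsilon)$-admissible for large $d$.

**Removing the noise.** The square root of the error of member $j$ is now $B/\sqrt n$-Lipschitz in $z$, with second moment $\ell(f_\xi;L_j,V_j)^2$. Since $\log M=o(n)$, Gaussian concentration and a union bound show that it equals $\ell(f_\xi;L_j,V_j)+o_{\mathbb P}(1)$, simultaneously for all $j$.

**Isolating one member.** Write $\xi=\sqrt d\,\xi'/|\xi'|$ with $\xi'\sim\gamma_d$. Shrink $\mathcal G$, keeping its probability $1-o(1)$, so that on it the supremum in Lemma 4 for $(\tilde g,B,2\varepsilon,\Lambda)$ is bounded by a deterministic $o(1)$. By (3), (5) and (6), with probability at least $p_0/2$,
$$G\in\mathcal G,\qquad\big||\xi'|^2/d-1\big|\le d^{-1/4},\qquad\min_j\ell(\tilde f_{\xi'};L_j,V_j)^2\le r_1 .$$
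By Fubini's theorem and a union bound, we can fix $G\in\mathcal G$ and one index $j$ for which the last two conditions have $\gamma_d$-measure at least $p_0/(2M)$.

**The contradiction.** Apply Lemmas 3 and 2 to $R(\xi')=\ell(\tilde f_{\xi'};L_j,V_j)^2$, obtaining $(m,C)$. By (6), $\Psi(m,C)^2\le r_1+o(1)$ at the fixed $G$. By the choice of $\mathcal G$,
$$(\mathbb E_G\Psi(m,C))^2\le r_1+o(1).\tag{13}$$

Pass to a subsequence along which the spectral distribution of $C$ converges. Call its mean $s$, so that $|m|^2/d\to1-s$. The logarithm is upper semicontinuous and bounded above on $[0,\Lambda]$. Its integral under the limit law is therefore at least $-2c-1/\Lambda$. Thus the limit is the law of $sT$, with
$$\rho(s,T)\le c+\tfrac1{2\Lambda},\qquad e^{-2c-1}\le s\le1 .$$
Now (7) and (12) give $\liminf(\mathbb E_G\Psi(m,C))^2>r_1$, contradicting (13). ∎

### 3.3 Proof of the Upper Bound

Suppose first that $c>0$. Fix $(s,T)$ with $\log T$ bounded, and $c'$ with $\rho(s,T)<c'<c$.

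#### 3.3.1 Part I: One Kernel

Let $\nu=\mathcal N(m,C)$ with $|m|^2=(1-s)d$. Choose the eigenvalues of $C$ in a fixed compact subset of $(0,\infty)$, with empirical law converging to that of $sT$. Under $\nu$, the variable $\log(\mathrm d\nu/\mathrm d\gamma_d)$ has mean $(\rho(s,T)+o(1))d$ and variance $O(d)$.

Condition $\nu$ on the event $\{\mathrm d\nu/\mathrm d\gamma_d\le e^{c'd}\}$, whose probability tends to one, and project radially onto the sphere. The resulting law $\mu$ has density $p_\mu\le2e^{c'd}$ with respect to the uniform law. Moreover, $\mu$ and $\nu$ can be coupled with mean squared distance $o(d)$, because $|\xi|/\sqrt d\to1$ in $L^4(\nu)$.

Define
$$\mathcal K_\mu(x,x')=\int f_\xi(x)f_\xi(x')\,\mu(\mathrm d\xi).$$
Let $\mathfrak r(\xi)$ be the test error of KRR with this kernel and $\lambda=\sigma^2$, averaged over $X$ and $z$. For each $X$, the normal equations show that this estimator minimizes the $\mu$-averaged error among all linear maps. Therefore
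$$\int\mathfrak r\,\mathrm d\mu\le\mathbb E_G\Psi_{B,0}(f_\xi)^2,\qquad\xi\sim\mu .$$

Choose $B$ large enough that (8) applies to all bounded Lipschitz links of norm at most $\|g\|+1$. For such a link $\tilde g$, equations (4), (5) and (8), with the coupling above and the bound $\Psi_{B,0}(\tilde f^\circ_\xi)\le\sup|\tilde g|$, give
$$\limsup\Big(\int\mathfrak r\,\mathrm d\mu\Big)^{1/2}\le D_{\tilde g}(s,T)^{1/2}+(1+B)\|g-\tilde g\| .$$
Letting $\tilde g\to g$ and using Lemma 5, we get $\limsup\int\mathfrak r\,\mathrm d\mu\le D(s,T)$.

#### 3.3.2 Part II: The Library

Take independent Haar orthogonal matrices $O_1,\dots,O_{M-1}$. The library consists of the kernels $\mathcal K_\mu(O_j^\top x,O_j^\top x')$ and the zero kernel. By rotation invariance, member $j$ has mean error $\mathfrak r(O_j^\top\xi)$.

The vectors $O_j^\top\xi$ are independent and uniform. Accept $j$ with probability $p_\mu(O_j^\top\xi)/(2e^{c'd})$, and let $J$ be the first accepted index. Since $c>c'$, some index is accepted with probability tending to one, and on that event $O_J^\top\xi\sim\mu$. If none is accepted, use the zero kernel.

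It follows that $\mathbb E\mathcal E_{\rm lib}\le D(s,T)+o(1)$ on average over the $O_j$, and hence for some deterministic choice of them.

### 3.4 Finishing the Proof

By Lemma 5, the pairs $(s,T)$ used above approach the infimum defining $\mathcal E_\star(c)$. A diagonal argument gives libraries with $\limsup\mathbb E\mathcal E_{\rm lib}\le\mathcal E_\star(c)$. For $c=0$, Part I with $\nu=\gamma_d$ and $\mu$ uniform gives the same conclusion with one kernel.

The lower bound implies $\mathbb E(\mathcal E_\star(c)-\mathcal E_{\rm lib})_+\to0$. Together these facts give convergence in $L^1$. ∎

## Appendix A. Properties of the Limiting Formula

**Lemma 5.**

1. *System (1) has a unique solution with $q\in[0,1]$.*
2. *Suppose $g^{(k)},g'^{(k)}\to g$ in $L^2$, $s_k,s_k'\to s>0$, and $\mathbb E|T_k-T_k'|\to0$. Then $D_{g^{(k)}}(s_k,T_k)-D_{g'^{(k)}}(s_k',T_k')\to0$.*
3. *$\mathcal E_\star(c)$ is continuous in $g$ and right continuous in $c$. For $c>0$, its infimum may be restricted to pairs with $\log T$ bounded and $\rho<c$.*

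*Proof.* (1) Write the system as $q=\varphi(\kappa)$, $\kappa=\psi(q)$. The continuous map $\varphi\circ\psi$ sends $[0,1]$ to itself, so a solution exists. If $\delta\,\mathbb Ea=0$, it is $(\kappa,q)=(0,1)$.

Otherwise $\psi$ is strictly decreasing, $q\psi(q)$ is strictly increasing, and $\kappa\varphi(\kappa)$ is nondecreasing. Two solutions with $q<q'$ would have $\kappa>\kappa'$ and $\kappa q<\kappa'q'$. This contradicts the last monotonicity.

(2) The map $(g,s)\mapsto g(\sqrt{1-s}\,\tau+\sqrt s\,u)$ is continuous into $L^2$: it is an isometry in $g$, and continuity in $s$ is clear for bounded continuous $g$. So $a$ and $b$ converge in $L^1$ along both sequences. This settles the case $\delta\,\mathbb Ea=0$.

Otherwise, take joint subsequential limits $(\kappa,q)$ and $(\kappa',q')$ of the two solutions. They satisfy $\kappa=\psi(q)$ and $\kappa'=\psi(q')$. Also $\sup|\varphi_k-\varphi_k'|\le K\,\mathbb E|T_k-T_k'|\to0$, where $\varphi_k,\varphi_k'$ correspond to $T_k,T_k'$. If $q<q'$, then eventually $\kappa_k>\kappa_k'$, so
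$$\kappa_kq_k\ge\kappa_k'\varphi_k(\kappa_k')=\kappa_k'q_k'+o(1).$$
This contradicts $\kappa q<\kappa'q'$. By symmetry, $q=q'$.

(3) On $\{\rho\le c\}$ we have $s\ge e^{-2c}$, so part 2 gives continuity in $g$, uniformly over this set.

Replace $(s,T)$ by $(s^{1-\eta},(1-\eta)T+\eta)$. By concavity, this multiplies $\rho$ by at most $1-\eta$. By part 2, it changes $D$ by $o(1)$ as $\eta\to0$, uniformly on $\{\rho\le c+1\}$. This gives right continuity at $c>0$. At $c=0$, note that $\rho\to0$ forces $s\to1$ and $\mathbb E(T-1-\log T)\to0$. Hence $T\to1$ in $L^1$, and part 2 applies.

For the last claim, replace the values of $T$ above a large threshold by their conditional mean, which does not increase $\rho$. Then apply the preceding modification. ∎

*Proof of Proposition 1.* For $g=H_K$ we have $a=s^K$ and $b=0$. Put $Z=sT$, which ranges over all positive variables with mean at most one. Let $W$ be a product of $K$ independent copies of $Z$. Then $D$ is the unique nonnegative fixed point of
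$$\Theta_Z(r)=\mathbb E\,\frac W{1+\delta W/(\sigma^2+r)} .$$
Since $\Theta_Z(0)>0$, the inequality $\Theta_Z(r)<r$ implies $D<r$. In particular, the best constant $Z$ is $s_0=e^{-2c}$. Call its value $r_0$.

Let $Z$ equal $(1-s_0)/p$ with probability $p$, and $s_p$ otherwise, where $s_p$ is chosen so that $\mathbb E\log Z=-2c$. As $p\to0$,
$$\log s_p=\log s_0-p\log(1/p)+O(p).$$
So $\mathbb EZ\le1$ for small $p$. For some $c_1>0$,
$$\Theta_Z(r_0)\le\Theta_{s_p}(r_0)+Kp(\sigma^2+r_0)/\delta=r_0-c_1p\log(1/p)+O(p),$$
which is below $r_0$ for small $p$. ∎

## Appendix B. Proof of the Gaussian Variational Principle

Let $W_2$ be the quadratic Wasserstein distance. We use two standard facts about a law $\mu$ and a Gaussian law $\gamma'$.

- If $\gamma'$ has precision matrix at least $t\,\mathrm{Id}$, then $W_2^2(\mu,\gamma')\le t^{-2}\int|\nabla\log(\mathrm d\mu/\mathrm d\gamma')|^2\,\mathrm d\mu$. This combines the Gaussian logarithmic Sobolev and transport inequalities (Bakry et al., 2014).
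- If $\nu$ is the Gaussian law with the mean and covariance of $\mu$, then $W_2(\nu,\gamma')\le W_2(\mu,\gamma')$ (Gelbrich, 1990).

*Proof of Theorem 2.* Put $F=dR$ and $\mu\propto e^F\gamma_d$. The Gibbs variational principle gives the inequality "$\ge$", together with the identity
$$\log\int e^F\mathrm d\gamma_d=\int F\,\mathrm d\mu-\mathrm{KL}(\mu\|\gamma_d).\tag{14}$$
Let $\xi\sim\mu$. Since $\mathrm{KL}(\mu\|\gamma_d)\le2Ad$, the transport inequality gives $\mathbb E|\xi|^2=O(d)$. Fix $t\in(0,1)$. Below, the constants in $O(\cdot)$ do not depend on $t$.

**Step 1: the gradient is nearly affine.** Observe $Y=(Y_1,Y_2)$, where $Y_i=\xi+h_i$ and the $h_i\sim\mathcal N(0,t^{-1}\mathrm{Id})$ are independent.

Convolve $F$ with a real even Schwartz function whose Fourier transform equals $e^{|v|^2/(2t)}$ near the Fourier support of $F$. The result $\tilde F$ has bounded derivatives and satisfies $\mathbb E_h\tilde F(\xi+h)=F(\xi)$ for all $\xi$. Parseval's identity for the Hermite expansion in $h$ gives
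$$\mathbb E_h|\nabla\tilde F(\xi+h)-\nabla F(\xi)-\nabla^2F(\xi)h|^2=\sum_{j\ge2}\frac{\|\nabla^{j+1}F(\xi)\|_F^2}{t^jj!}=o(d),$$
$$\mathbb E_h\|\nabla^2\tilde F(\xi+h)-\nabla^2F(\xi)\|_F^2=\sum_{j\ge1}\frac{\|\nabla^{j+2}F(\xi)\|_F^2}{t^jj!}=o(d),$$
uniformly in $\xi$.

Let $H=\nabla^2\tilde F(Y_1)$, so that $\mathbb E\|H\|_F^2=O(d)+o(d)$. Since $h_2$ is independent of $(\xi,h_1)$, we have $\mathbb E|(H-\nabla^2F(\xi))h_2|^2=o(d)$. Therefore
$$\nabla F(\xi)=\nabla\tilde F(Y_2)+H(\xi-Y_2)+\mathrm{err},\qquad\mathbb E|\mathrm{err}|^2=o(d).$$
The posterior density of $\xi$ given $Y$ thus has logarithmic gradient
$$v(Y)-\Omega\xi+\mathrm{err},\qquad\Omega=(1+2t)\mathrm{Id}-H,\tag{15}$$
for some vector $v(Y)$.

**Step 2: making the precision positive.** Let $Q=(t\,\mathrm{Id}-\Omega)_+$, and let $P$ project onto its range. Then $\|Q\|_F\le\|H\|_F$ and $P\Omega\preceq t\,\mathrm{Id}$. Put $\zeta=\xi-\mathbb E[\xi|Y]$. Integrating (15) by parts against $P\zeta$ gives
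$$\operatorname{rank}Q=\mathbb E[\zeta^\top P\Omega\zeta\mid Y]-\mathbb E[\zeta^\top P\,\mathrm{err}\mid Y].$$
So $\mathbb E\operatorname{rank}Q\le O(td)+o(d)$. By Cauchy–Schwarz, $\mathbb E\operatorname{tr}Q\le O(\sqrt t\,d)+o(d)$.

Make a third observation $Y_3=Q^{1/2}\xi+h_3$, with independent $h_3\sim\gamma_d$. Write $Y'=(Y,Y_3)$, and let $\mathsf I$ denote mutual information. With $C_Y=\operatorname{Cov}(\xi|Y)$, the Gaussian channel bound and $\log(1+x)\le\sqrt x$ give
$$\mathsf I(\xi;Y_3|Y)\le\tfrac12\mathbb E\log\det(\mathrm{Id}+Q^{1/2}C_YQ^{1/2})\le\tfrac12\mathbb E\sqrt{\operatorname{tr}Q\,\operatorname{tr}C_Y}.$$
Also $\mathsf I(\xi;Y)\le t\,\mathbb E|\xi|^2$. Hence
$$\mathsf I(\xi;Y')\le O(t^{1/4}d)+o(d).\tag{16}$$

**Step 3: the posterior is nearly Gaussian.** The posterior $\mu_{Y'}$ has logarithmic gradient $v'(Y')-(\Omega+Q)\xi+\mathrm{err}$, and $\Omega+Q\succeq t\,\mathrm{Id}$. Let $\nu_{Y'}$ be the Gaussian law with the same mean and covariance as $\mu_{Y'}$. The two facts above give
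$$\mathbb EW_2^2(\mu_{Y'},\nu_{Y'})\le4t^{-2}\,\mathbb E|\mathrm{err}|^2=o(d).$$
Since $F$ is $\sqrt{Ad}$-Lipschitz, $\mathbb E\int F\,\mathrm d\nu_{Y'}=\int F\,\mathrm d\mu+o(d)$. Gaussians maximize entropy at given covariance, so
$$\mathbb E\,\mathrm{KL}(\nu_{Y'}\|\gamma_d)\le\mathbb E\,\mathrm{KL}(\mu_{Y'}\|\gamma_d)=\mathrm{KL}(\mu\|\gamma_d)+\mathsf I(\xi;Y').$$
By (14) and (16), some $\nu_{Y'}$ attains the left side of the theorem up to $O(t^{1/4}d)+o(d)$. Let $t\to0$ after $d\to\infty$. ∎

*Proof of Lemma 2.* For $u$ uniform on the unit sphere, define
$$\chi(\xi)=\big(\mathbb E_u\cos(u^\top\xi)-e^{-1/2}\big)^2 .$$
Appendix C shows that $\chi$ is nearly quadratic. The density of a coordinate of $\sqrt d\,u$ converges in $L^1$ to the Gaussian density, so
$$\sup_\xi\big|\mathbb E_u\cos(u^\top\xi)-e^{-|\xi|^2/(2d)}\big|\to0.$$
Thus, under any sequence of laws, $\chi\to0$ in probability exactly when $|\xi|^2/d\to1$ in probability.

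Put $Z=(R-r)_++\chi$. Given $\beta>0$, choose a polynomial $p$ within $\beta^{-2}$ of $x\mapsto(x-r)_+$ on $[-A,A]$. Apply Theorem 2 to $-\beta(p(R)+\chi)$, and restrict the integral to the set in the hypothesis. This yields Gaussian laws $\nu_0$ with
$$\beta\int Z\,\mathrm d\nu_0+\frac1d\mathrm{KL}(\nu_0\|\gamma_d)\le c+\frac2\beta+o(1).$$
Letting $\beta\to\infty$ slowly, we obtain $\nu_0=\mathcal N(m_0,C_0)$ with $\int Z\,\mathrm d\nu_0\to0$ and $\mathrm{KL}(\nu_0\|\gamma_d)\le(c+o(1))d$. In particular, $|m_0|^2+\operatorname{tr}C_0\ge(1-o(1))d$.

Obtain $C$ by capping the eigenvalues of $C_0$ at $\Lambda$. Since $\log_+(x/\Lambda)\le x/\Lambda$,
$$\begin{aligned}-\log\det C&\le-\log\det C_0+\operatorname{tr}C_0/\Lambda\\&\le2\,\mathrm{KL}(\nu_0\|\gamma_d)+d-(1-\Lambda^{-1})(|m_0|^2+\operatorname{tr}C_0)\\&\le(2c+\Lambda^{-1}+o(1))d.\end{aligned}$$

The law $\nu_0$ is a mixture of the laws $\mathcal N(m,C)$ over $m$. Choose a component $\nu$ with $\int Z\,\mathrm d\nu\le\int Z\,\mathrm d\nu_0$. Then $\int R\,\mathrm d\nu\le r+o(1)$, and $|\xi|^2/d\to1$ in probability under $\nu$. The Poincaré inequality gives $\operatorname{Var}_\nu|\xi|\le\Lambda$, so $(|m|^2+\operatorname{tr}C)/d\to1$. ∎

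## Appendix C. Derivative Bounds for the Risk

*Proof of Lemma 3.* Let $\pi$ be the sum of the uniform probability measure on the unit sphere and the empirical measure of the points $x_i/\sqrt d$. Let $\Xi(\xi)\in L^2(\pi)$ be the function $u\mapsto g(u^\top\xi)$. Up to an additive constant in $[0,\sigma^2B^2]$, the risk $\ell(f_\xi)^2$ equals
$$R(\xi)=\langle\Xi(\xi),\mathcal A\,\Xi(\xi)\rangle,\qquad\|\mathcal A\|\le1+B^2 .$$
The function $\chi$ of Appendix B has the same form, with $g=\cos-e^{-1/2}$ and $\mathcal A$ a rank-one projection. We treat both at once.

The function $R$ is bounded and extends to an entire function bounded by $O(e^{O(|\operatorname{Im}\xi|)})$. By the Paley–Wiener–Schwartz theorem, its Fourier transform has compact support.

Let $Q_k$ be the operator on $L^2(\pi)$ with kernel $(u^\top u')^k$. On $\mathcal G$,
$$\|Q_1\|=\Big\|\int uu^\top\mathrm d\pi\Big\|\le\frac{10}d,\qquad\|Q_1\|_F^2\le\|Q_1\|\operatorname{tr}Q_1\le\frac{20}d .$$
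Entrywise multiplication by a positive semidefinite kernel with unit diagonal does not increase the operator norm. So $\|Q_2\|\le10/d$ as well.

The diagonal atoms of $\pi\otimes\pi$ contribute to each $Q_k$ an operator with norm $1/n$ and squared Frobenius norm $1/n$. Away from them, on $\mathcal G$, the integrals of $(u^\top u')^4$ and $(u^\top u')^6$ are $O(d^{-8/5})$ and $O(d^{-12/5})$. Since $n\gg d$ and $|u^\top u'|\le1$,
$$\sup_{k\ge2}\|Q_k\|_F^2=o(1/d),\qquad\sup_{k\ge3}\|Q_k\|=o(1/d).$$

Let $J_k:(\mathbb R^d)^{\otimes k}\to L^2(\pi)$ be the $k$th derivative of $\Xi$ at $\xi$. Then $J_kJ_k^*=D_kQ_kD_k$, where $D_k$ is multiplication by $g^{(k)}(u^\top\xi)$. We have $\|D_k\|\le A_0^{k+1}$ for a constant $A_0$ depending on $g$.

The tensor $\nabla^jR$ is a sum of $2^j$ terms, each a rearrangement of $J_k^*\mathcal AJ_l$ with $k+l=j$. Up to a factor $A_1^j$, with $A_1$ independent of $d$ and $\xi$, the squared Frobenius norm of such a term is at most
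$$\|Q_j\|\quad\text{if }kl=0,\qquad\qquad\|Q_k\|_F\|Q_l\|_F\quad\text{if }k,l\ge1 .$$
These bounds are $O(1/d)$ for $j=1,2$, and uniformly $o(1/d)$ for $j\ge3$. ∎

## Appendix D. Uniform Concentration

*Proof of Lemma 4.* Couple all the laws through $\xi=m+C^{1/2}w$ with $w\sim\gamma_d$. By (6) and (4), both $\Psi$ on $\mathcal G$ and $\mathbb E_G\Psi$ are $O(1)$-Lipschitz for the distance
$$|m-m'|/\sqrt d+\|C^{1/2}-C'^{1/2}\|.$$
For a fixed accuracy $\eta$, it therefore suffices to consider nets of $e^{O(d)}$ means and $e^{O(d^2)}$ covariances.

The set of admissible pairs does not depend on $G$. So changing $G$ to $G'$ changes $\Psi(m,C)$ by at most a constant times
$$(nd)^{-1/2}\big(|(G-G')m|^2+\Lambda\|G-G'\|_F^2\big)^{1/2}.\tag{17}$$
Fix $m$, and let $e_0$ be a unit vector parallel to it. Split $G$ into $\tau=Ge_0\in\mathbb R^n$ and the independent remainder $G^\perp=G-\tau e_0^\top$.

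By (17), $\Psi$ is $O((nd)^{-1/2})$-Lipschitz in $G^\perp$. Thus
$$\mathbb P\{|\Psi-\mathbb E[\Psi|\tau]|>\eta\}\le2e^{-c_\eta nd}.$$
Since $n\gg d$, this survives a union bound over both nets.

Also by (17), $\mathbb E[\Psi|\tau]$ is $O(n^{-1/2})$-Lipschitz in $\tau$, and it is symmetric in the entries of $\tau$. Let $\hat\tau$ be their empirical law. Comparison with an independent copy of $\tau$ gives, simultaneously for all $C$,
$$|\mathbb E[\Psi|\tau]-\mathbb E\Psi|=O\big(W_2(\hat\tau,\gamma_1)+\mathbb EW_2(\hat\tau,\gamma_1)\big).$$
The variable $W_2(\hat\tau,\gamma_1)$ has mean $o(1)$ and is $n^{-1/2}$-Lipschitz in $\tau$. It therefore exceeds $\eta$ with probability at most $e^{-c_\eta n}$. This event does not depend on $C$, so a union bound over the $e^{O(d)}$ means finishes the proof. ∎

## Appendix E. The Resolvent Trace

*Proof of Lemma 1.* We use the standard leave-one-out argument, as in Bai and Zhou (2008). Let $\psi(x)=(\sqrt{\lambda_I}\,x_I)_{|I|=K}$ and $\psi_i=\psi(G_i)$. Then
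$$S=\Big(\mathrm{Id}+\sum_iw_i\psi_i\psi_i^\top\Big)^{-1},\qquad w_i=\frac{a(\tau_i)}{\sigma^2+b(\tau_i)},\qquad\mathbb E\psi\psi^\top=\Sigma .$$
The weights $w_i$ are bounded and independent of the $\psi_i$.

The vector $\psi$ is an orthogonal projection of $\bar x^{\otimes K}$, where $\bar x=(\sqrt{t_i}\,x^{(i)})_i$. Hence $|\psi|\le|\bar x|^K$, and the Jacobian of $\psi$ has norm at most $K|\bar x|^{K-1}\sqrt{\Lambda'/d}$. The Gaussian Poincaré inequality gives, for every deterministic matrix $\Theta$,
$$\operatorname{Var}(\psi^\top\Theta\psi)=O(\|\Theta\|^2/d).\tag{18}$$

Let $S_1$ omit the first sample. The matrix $S_1-S$ has rank at most one and norm at most one. By the Efron–Stein inequality, $\operatorname{Var}(\operatorname{tr}\Sigma S)\le n\|\Sigma\|^2\to0$. Put $q_d=\mathbb E\operatorname{tr}\Sigma S\in[0,1]$. Then (18) gives $\psi_1^\top S_1\psi_1-q_d\to0$ in $L^2$.

Define
$$\kappa_d=\frac nN\,\mathbb E\frac{w_1}{1+w_1q_d},\qquad\bar S=(\mathrm{Id}+\kappa_dN\Sigma)^{-1},\qquad\Theta=N\bar S\Sigma S_1 .$$
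The resolvent identity and the Sherman–Morrison formula yield
$$\operatorname{tr}\Sigma\bar S-q_d=\frac nN\,\mathbb E\,\frac{w_1\,\psi_1^\top\Theta\psi_1}{1+w_1\psi_1^\top S_1\psi_1}-\kappa_dN\,\mathbb E\operatorname{tr}(\Sigma\bar S\Sigma S).$$
The matrix $\Theta$ is bounded and independent of $(w_1,\psi_1)$. By (18), the first term is $\kappa_d\,\mathbb E\operatorname{tr}\Sigma\Theta+o(1)$. Replacing $S$ by $S_1$ shows that the second term has the same value. Therefore
$$q_d=\frac1N\sum_{|I|=K}\frac{N\lambda_I}{1+\kappa_dN\lambda_I}+o(1).$$

There are $(1+o(1))N$ sets $I$, and the empirical law of $N\lambda_I=\prod_{i\in I}(d\,t_i)$ converges to that of $\Pi$. So every limit point of $(\kappa_d,q_d)$ solves (1). Uniqueness in Lemma 5 gives $q_d\to q$. ∎
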